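\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{{\mathcal R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title[Randomized block coordinate descent]{Strong convergence and exact
qualification of randomized block coordinate descent for linear ill-posed problems}
\author{Claude}
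\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear ill-posed equations $\sum_{i=1}^b A_ix_i=y$ and the randomized
block coordinate descent (RBCD) method, which updates one random block of the
unknown per step. For general operators between Hilbert spaces, Jin and Liu proved
almost sure weak convergence, along subsequences and under an {\it a priori}
stopping rule. We prove almost sure strong convergence, uniformly in the noise and
without passing to subsequences. The result holds for a larger range of step sizes,
under both {\it a priori} stopping and the discrepancy principle. We then determine
the qualification of the method: an explicit index $\nu_*\in[0,\infty]$, which
depends only on the operator and the blocks, has the property that RBCD is order
optimal under H\"older source conditions of every order below $\nu_*$ and of no order
above $\nu_*$. For RBCD with a strongly convex penalty, whose convergence was known
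in finite dimensions, we prove strong convergence and the regularization property
in arbitrary Banach spaces.
\end{abstract}

\maketitle

\section{\bf Introduction}

We are concerned with the equation
\begin{equation}\label{eq}
Ax:=\sum_{i=1}^b A_ix_i=y,\qquad x=(x_1,\dots,x_b)\in\X:=X_1\times\cdots\times X_b,
\end{equation}
in which the $A_i:X_i\to\Y$ are bounded linear operators, not all zero. Except in
Section \ref{sec3}, all spaces are real Hilbert spaces. We suppose that \eqref{eq}
is solvable and that the available data $y^\delta$ satisfy
$\|y^\delta-y\|\le\delta$. The operator $A$ need not be injective or compact, and its
range need not be closed. Let $P_i$ be the projection that keeps the $i$-th block of
a vector and sets the others to zero. The following method uses only one of the
operators $A_i$ in each step.

\begin{algorithm}[RBCD]\label{alg1}
Fix $x_0^\delta=x_0\in\X$ and $\gamma>0$, and put $r_0^\delta=Ax_0-y^\delta$. For
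$k\ge0$, draw $i_k$ uniformly from $\{1,\dots,b\}$, independently of the earlier
indices, and set
$$
x_{k+1}^\delta=x_k^\delta-\gamma P_{i_k}A^*r_k^\delta,\qquad
r_{k+1}^\delta=r_k^\delta-\gamma A_{i_k}A_{i_k}^*r_k^\delta .
$$
\end{algorithm}

Here $r_k^\delta=Ax_k^\delta-y^\delta$. The iteration is stopped either at a
deterministic index with
\begin{equation}\label{apriori}
k_\delta\to\infty\quad\text{and}\quad \delta^2k_\delta\to0\qquad\text{as }\delta\to0,
\end{equation}
or by the discrepancy principle
\begin{equation}\label{DP}
k_\delta:=\min\{k\ge0:\|r_k^\delta\|\le\tau\delta\},\qquad \tau>1 .
\end{equation}

In optimization, the basic estimates for RBCD without strong convexity concern the
objective value \cite{N2012,LX2015}, which here is the squared residual. The theory
of stochastic quasi-Fej\'er sequences \cite{CP2015} gives weak convergence of the
iterates. Strong convergence is obtained in that framework from additional
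compactness or regularity assumptions \cite{CP2015,PP2026}, or by modifying the
iteration \cite{M2026}. Block coordinate descent was analyzed as a regularization
method by Rabanser, Neumann and Haltmeier \cite{RNH2019}, for the cyclic order and for
tensor products $A=V\otimes K$ with a matrix $V$ of full column rank.

The closest work is that of Jin and Liu \cite{JL2024}, who proposed Algorithm
\ref{alg1} for ill-posed problems. For separable $\X$ and $\gamma<2/\|A\|^2$ they
proved that the iterates with exact data converge weakly, almost surely, to a random
solution $\bar x$. Under \eqref{apriori} the same holds for the noisy iterates along
subsequences \cite[Theorems 2.4 and 2.6]{JL2024}. For \eqref{DP} and general $A$ they
showed that the iteration terminates. Their strong convergence results require the
tensor product form, their convergence results with a convex penalty require
$\dim\X<\infty$, and they give no rates. We know of no later work that removes these
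restrictions.

We work under the step size condition
\begin{equation}\label{step}
0<\gamma<2/L,\qquad L:=\max_i\|A_i\|^2 .
\end{equation}
Since $L\le\|A\|^2\le bL$, it allows steps up to $b$ times longer than those in
\cite{JL2024}. The example $A=I$ shows that $\gamma\ge 2/L$ cannot be allowed in
general. Our results are the following.

\begin{enumerate}
\item[(i)] For every $A$, and under either \eqref{apriori} or \eqref{DP},
$$
\lim_{\delta\to0}\ \sup_{\|y^\delta-y\|\le\delta}\|x_{k_\delta}^\delta-\bar x\|=0
\qquad\text{almost surely}
$$
(Theorem \ref{thm:reg}). We also characterize the operators for which $\bar x$ is
always the $x_0$-minimum-norm solution $x^\dag$ (Proposition \ref{prop:limit}).

\item[(ii)] Let $\nu_*\in[0,\infty]$ be the supremum of all $\nu\ge0$ such that
\begin{equation}\label{Cnu}
P_i\Ran\big((A^*A)^{\nu+1/2}\big)\subset\Ran\big((A^*A)^{\nu}\big)+\ker A,
\qquad i=1,\dots,b .
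\end{equation}
Under the source condition $x_0-x^\dag=(A^*A)^\nu w$, $\|w\|\le1$, the root mean
square error has the optimal order $\delta^{2\nu/(2\nu+1)}$ if $0<\nu<\nu_*$, and
it does not if $\nu>\nu_*$ (Theorems \ref{thm:rate} and \ref{thm:converse}).

\item[(iii)] With a separable strongly convex penalty on arbitrary Banach spaces
$X_i$, the method converges strongly, and it regularizes in mean square under both
stopping rules (Theorems \ref{thm:convex} and \ref{thm:convexreg}).
\end{enumerate}

Several tools are borrowed. Adding a multiple of the objective to the squared
distance to a solution is a device from \cite{N2012,LX2015}. Splitting the iteration
into its mean and a martingale part is standard for stochastic gradient descent
\cite{JinLu2019}, whose saturation is studied in \cite{JZZ2021}. The Cauchy argument
in Section \ref{sec3} builds on \cite{HNS1995,JW2013,JLZ2023}. In the methods of
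these last five papers, each update comes from the adjoint of the forward operator
or of its derivative. An RBCD update is in general not in $\Ran(A^*)$, nor in its
closure. What replaces this property is that the update differs from an element of
$\Ran(A^*)$ by a martingale difference with summable variances.

Section \ref{sec2} proves (i) and (ii), and Section \ref{sec3} proves (iii). In
Section \ref{sec4} we compute $\nu_*$ for some examples.

\section{\bf Convergence analysis}\label{sec2}

Condition \eqref{step} is assumed throughout this section. We drop the superscript
$\delta$ for exact data, and we use the same indices $i_k$ for all data. Let $\F_k$
be the $\sigma$-algebra generated by $i_0,\dots,i_{k-1}$, and write
$\EE_k:=\EE[\,\cdot\,|\F_k]$. Each iterate takes finitely many values, so no
separability assumption is needed. We use freely optional stopping, Doob's $L^2$
inequality, and the maximal inequality $\PP(\sup_kU_k>t)\le\EE U_0/t$ for nonnegative
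supermartingales. Put
$$
H:=A^*A,\qquad h:=\frac\gamma b,\qquad T:=I-hH,\qquad \beta:=\frac{\gamma}{2-\gamma L}.
$$
Note that $h\|H\|\le\gamma L<2$.

\subsection{\bf Stability estimate}

The first inequality in \eqref{stab} below is a pathwise counterpart of the mean
square bound in \cite[Lemma 2.1]{JL2024}. The second is also found there.

\begin{lemma}\label{lem:stab}
For arbitrary data, along every sample path,
\begin{equation}\label{energy}
\|x_{k+1}^\delta-x_k^\delta\|^2\le\beta\big(\|r_k^\delta\|^2-\|r_{k+1}^\delta\|^2\big).
\end{equation}
In particular the residual norms are nonincreasing. If $\|y^\delta-y\|\le\delta$, then
\begin{equation}\label{stab}
\|x_k^\delta-x_k\|^2\le\beta k\delta^2,\qquad \|r_k^\delta-r_k\|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
With $g=A_{i_k}^*r_k^\delta$ we have $\|x_{k+1}^\delta-x_k^\delta\|=\gamma\|g\|$ and
$$
\|r_k^\delta\|^2-\|r_{k+1}^\delta\|^2=2\gamma\|g\|^2-\gamma^2\|A_{i_k}g\|^2
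\ge\gamma(2-\gamma L)\|g\|^2,
$$
which is \eqref{energy}. By linearity, $u_k=x_k^\delta-x_k$ is the sequence
generated from the initial guess $0$ and the data $y^\delta-y$. Its residual is
$r_k^\delta-r_k$, whose initial norm is at most $\delta$. Applying \eqref{energy} to
this sequence gives the second inequality in \eqref{stab}, as well as
$\|u_k\|^2\le k\sum_{j<k}\|u_{j+1}-u_j\|^2\le\beta k\delta^2$.
\end{proof}

\subsection{\bf Strong convergence}

Let $Q$ be the orthogonal projection onto $(\ker A)^\perp$, and put
$$
e_k:=Q(x_k-x^\dag),\qquad n_k:=(I-Q)(x_k-x^\dag).
$$
Then $n_0=0$, $r_k=Ae_k$, and $\|e_k\|$ is the distance from $x_k$ to the solution
set.

\begin{lemma}\label{lem:descent}
Let $c_0:=1+\beta\|A\|^2$. For every almost surely finite stopping time $s$ and every
$k\ge0$, we have $\EE\|e_s\|^2\le c_0\|e_0\|^2$ and
\begin{equation}\label{restart}
\EE\big[\mathbf 1_{\{s\le k\}}\|e_k\|^2\big]\le c_0\EE\|e_s\|^2,\qquad
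2h\,\EE\sum_{j\ge s}\|r_j\|^2\le c_0\EE\|e_s\|^2 .
\end{equation}
Moreover, $\PP(\sup_{j\ge k}\|e_j\|>t)\le c_0t^{-2}\EE\|e_k\|^2$ for $t>0$.
\end{lemma}

\begin{proof}
For a solution $z$ let $V_k=\|x_k-z\|^2+\beta\|r_k\|^2$, so that $\|e_k\|^2\le V_k$.
By \eqref{energy}, $V_{k+1}-V_k\le2\la x_{k+1}-x_k,x_k-z\ra$. Since
$\EE_k[x_{k+1}-x_k]=-hA^*r_k$, we obtain
$$
\EE_kV_{k+1}\le V_k-2h\|r_k\|^2 .
$$
On an atom of $\F_m$ we may use this for $k\ge m$ with the solution $z=x_m-e_m$, for
which $V_m\le c_0\|e_m\|^2$. Summing over the atoms contained in $\{s=m\}$ and then
over $m$ gives \eqref{restart}. The other two assertions follow from optional
stopping and the maximal inequality.
\end{proof}

The vectors
$$
\zeta_k:=x_{k+1}-x_k+hA^*r_k=\gamma(b^{-1}I-P_{i_k})He_k
$$
are martingale differences, and
\begin{equation}\label{split}
e_k=T^ke_0+\sum_{j<k}T^{k-1-j}Q\zeta_j,\qquad n_k=\sum_{j<k}(I-Q)\zeta_j .
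\end{equation}
We have $\EE_j\|\zeta_j\|^2\le\EE_j\|x_{j+1}-x_j\|^2$. For an almost surely finite
stopping time $s$ the event $\{s\le j\}$ belongs to $\F_j$, so \eqref{energy} yields
\begin{equation}\label{var}
\EE\sum_{j\ge s}\|\zeta_j\|^2\le\beta\,\EE\|r_s\|^2 .
\end{equation}

\begin{theorem}\label{thm:strong}
There is a random solution $\bar x$ of \eqref{eq} such that $\|x_k-\bar x\|\to0$
almost surely and in mean square. It satisfies $\EE\bar x=x^\dag$ and
$\EE\|\bar x-x^\dag\|^2\le\beta\|r_0\|^2$.
\end{theorem}

\begin{proof}
By \eqref{split} and the orthogonality of martingale differences,
$$
\EE\|e_k\|^2=\|T^ke_0\|^2+\sum_{j<k}\EE\|T^{k-1-j}Q\zeta_j\|^2 .
$$
Since $h\|H\|<2$, the spectral theorem shows that $\|T\|\le1$ and that $T^kQ\to0$
strongly. By \eqref{var} with $s=0$ and dominated convergence, $\EE\|e_k\|^2\to0$. The
last assertion of Lemma \ref{lem:descent} then gives $e_k\to0$ almost surely.

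The martingale $n_k$ has mean zero and satisfies $\EE\|n_k\|^2\le\beta\|r_0\|^2$. It
therefore converges almost surely and in mean square to a limit
$n_\infty\in\ker A$. The vector $\bar x=x^\dag+n_\infty$ has the stated properties.
\end{proof}

\begin{proposition}\label{prop:limit}
We have $\bar x=x^\dag$ almost surely for every $y\in\Ran(A)$ if and only if
$\ker A=\ker A_1\times\cdots\times\ker A_b$. In particular this holds if $A$ is
injective.
\end{proposition}

\begin{proof}
If the kernel is this product, then every update $P_iA^*r_k$ is orthogonal to
$\ker A$, and $n_k=0$ for all $k$. Conversely, $n_\infty=0$ implies
$-\gamma(I-Q)P_{i_0}He_0=n_1=\EE_1n_\infty=0$. If this holds for every
$e_0\in(\ker A)^\perp$, then $(I-Q)P_iH=0$ for each $i$. Taking adjoints, we find
$HP_iz=0$, that is $A_iz_i=0$, for all $z\in\ker A$.
\end{proof}

\begin{remark}
The limit can be random even if the iterates are uniformly bounded. Let $A=(1,1)$ on
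$\mathbb R^2$, $y=1$, $x_0=0$ and $\gamma=1/2$. Then $r_k=-2^{-k}$, all iterates lie in
$[0,1]^2$, and $\bar x_1=\sum_{k\ge0}2^{-k-1}\mathbf 1_{\{i_k=1\}}$ is uniformly
distributed on $[0,1]$. Hence the identification of the limit with $x^\dag$ in Remark
2.5 and Theorems 3.4 and 3.5 of the arXiv version of \cite{JL2024} needs a further
hypothesis; the argument there treats $\bar x$ as $\F_k$-measurable. For the tensor
products considered there, Proposition \ref{prop:limit} confirms the identification.
\end{remark}

\subsection{\bf The regularization property}

By \eqref{restart}, $\sum_k\|r_k\|^2<\infty$ almost surely. Thus the stopping times
$$
s(t):=\min\{k\ge0:\|r_k\|\le t\},\qquad t>0,
$$
are almost surely finite. They do not depend on the noise.

\begin{theorem}\label{thm:reg}
Let $k_\delta$ be chosen by \eqref{apriori}, or by \eqref{DP} with any $\tau>1$. Then,
almost surely,
$$
\lim_{\delta\to0}\ \sup_{\|y^\delta-y\|\le\delta}\|x_{k_\delta}^\delta-\bar x\|=0 .
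$$
\end{theorem}

\begin{proof}
Fix a sample path on which $x_k\to\bar x$ and $\sum_k\|r_k\|^2<\infty$. For
\eqref{apriori} the claim follows at once from \eqref{stab}. For \eqref{DP}, the
second inequality in \eqref{stab} gives
$s((\tau+1)\delta)\le k_\delta\le s((\tau-1)\delta)$. The first then gives, for all
admissible $y^\delta$,
\begin{equation}\label{DPbound}
\|x_{k_\delta}^\delta-\bar x\|\le\delta\sqrt{\beta\, s((\tau-1)\delta)}
+\sup_{k\ge s((\tau+1)\delta)}\|x_k-\bar x\| .
\end{equation}
By dominated convergence, $t^2s(t)\le\sum_k\min\{t^2,\|r_k\|^2\}\to0$ as $t\to0$, so the
first term tends to zero. The second term tends to zero if $s(t)\to\infty$. Otherwise
$s(t)$ equals a fixed integer $m$ for all small $t$. In that case $r_m=0$, so
$x_k=\bar x$ for $k\ge m$, and the second term vanishes for small $\delta$.
\end{proof}

Under both rules we also have $\EE\|x_{k_\delta}^\delta-\bar x\|^2\to0$. This is a
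special case of Theorem \ref{thm:convexreg} below.

\subsection{\bf Order optimal rates}

Regard $H$ as an injective operator on $\X_0:=(\ker A)^\perp$. For $\nu\ge0$ let
$\X_\nu:=H^\nu\X_0$, with the norm $\|e\|_\nu:=\|H^{-\nu}e\|$. Condition \eqref{Cnu}
then reads $QP_i\X_{\nu+1/2}\subset\X_\nu$, and it always holds for $\nu=0$. For
$\nu>0$ and a given stopping rule, we define
$$
\theta:=\frac{2\nu}{2\nu+1},\qquad
\err_\nu(\delta):=\sup\big(\EE\|x_{k_\delta}^\delta-\bar x\|^2\big)^{1/2},
$$
where the supremum is over all $x^\dag$ and $y^\delta$ with $\|x_0-x^\dag\|_\nu\le1$ and
$\|y^\delta-Ax^\dag\|\le\delta$. Recall that $\delta^\theta$ is the optimal order on this
source set when $\Ran(A)$ is not closed \cite[Section 3.2]{EHN1996}. From now on $C$
denotes positive constants that depend only on $A$, the blocks, $\gamma$, $\tau$ and the
smoothness indices.

\begin{lemma}\label{lem:form}
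Let $\nu=0$ or $0<\nu<\nu_*$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that
$$
\|QP_iHe\|_\nu^2\le\varepsilon\|H^{1/2}e\|_\nu^2+C_\varepsilon\|He\|^2,
\qquad e\in\X_\nu,\quad i=1,\dots,b .
$$
\end{lemma}

\begin{proof}
The case $\nu=0$ is clear. Otherwise choose $\sigma>\nu$ for which \eqref{Cnu} holds.
By the closed graph theorem $QP_i:\X_{\sigma+1/2}\to\X_\sigma$ is bounded, and so is
$QP_i:\X_0\to\X_0$. Interpolation of Hilbert scales \cite[Chapter 1]{LM1972} with the
parameter $\vartheta=\nu/\sigma<1$ shows that $QP_i:\X_{\nu+\vartheta/2}\to\X_\nu$ is
bounded. Hence $\|QP_iHe\|_\nu^2\le C\|H^{1-\nu-\vartheta/2}e\|^2$. Because
$\vartheta<1$, there is $C_\varepsilon$ such that
$$
Ct^{2-2\nu-\vartheta}\le\varepsilon t^{1-2\nu}+C_\varepsilon t^2,\qquad 0<t\le\|H\|.
$$
The spectral theorem completes the proof.
\end{proof}

The next lemma shows that the iteration preserves smoothness below $\nu_*$. Its
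fourth moment bound will also be needed for the converse result.

\begin{lemma}\label{lem:smooth}
Let $\nu=0$ or $0<\nu<\nu_*$, and let $e_0\in\X_\nu$. Then
$$
\sup_k\EE\|e_k\|_\nu^4\le C\|e_0\|_\nu^4,\qquad
\EE\sup_k\|e_k\|_\nu^2\le C\|e_0\|_\nu^2 .
$$
\end{lemma}

\begin{proof}
Let $U_k=\|e_k\|_\nu^2+c\|r_k\|^2$, with $c>0$ to be chosen. For fixed $k$ write
\begin{gather*}
d=e_{k+1}-e_k=-\gamma QP_{i_k}He_k,\\
q=\|e_{k+1}\|_\nu^2-\|e_k\|_\nu^2,\qquad a=\|r_k\|^2-\|r_{k+1}\|^2 .
\end{gather*}
Lemma \ref{lem:form} with $\varepsilon=1$ gives $\|d\|_\nu\le C\|e_k\|_\nu$. Hence all
$e_k$ lie in $\X_\nu$, and $q^2\le C_1U_k\|d\|_\nu^2$ with $C_1$ independent of $c$. We
also have $0\le ca\le U_k$ and
$$
\EE_kq=-2h\|H^{1/2}e_k\|_\nu^2+\EE_k\|d\|_\nu^2 .
$$
Using $(q-ca)^2\le3q^2+\frac32(ca)^2$, we obtain
\begin{align*}
\EE_kU_{k+1}^2-U_k^2&=2U_k\EE_k[q-ca]+\EE_k[(q-ca)^2]\\
&\le U_k\Big(-4h\|H^{1/2}e_k\|_\nu^2+(2+3C_1)\EE_k\|d\|_\nu^2-\frac c2\,\EE_ka\Big).
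\end{align*}
By \eqref{energy},
\begin{equation}\label{resdec}
\EE_ka\ge\frac{\gamma^2}{b\beta}\|He_k\|^2 .
\end{equation}
We now bound $\|d\|_\nu^2$ by Lemma \ref{lem:form} with
$(2+3C_1)\gamma^2\varepsilon=4h$, and take $c\ge2b\beta(2+3C_1)C_\varepsilon$. Then $U_k^2$
is a supermartingale. Since $U_0\le C\|e_0\|_\nu^2$, the first assertion follows. The
maximal inequality gives $\PP(\sup_k\|e_k\|_\nu>t)\le Ct^{-4}\|e_0\|_\nu^4$, which implies
the second.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $0<\nu<\nu_*$. Choose $k_\delta$ by \eqref{DP} with any $\tau>1$, or take
$k_\delta=\lceil\delta^{-2/(2\nu+1)}\rceil$. Then, for $0<\delta\le1$,
$$
\err_\nu(\delta)\le C\delta^{2\nu/(2\nu+1)},
$$
and $\EE k_\delta\le C\delta^{-2/(2\nu+1)}$ whenever $\|x_0-x^\dag\|_\nu\le1$.
\end{theorem}

\begin{proof}
Let $\|e_0\|_\nu\le1$, and put $\rho_k=\EE\|r_k\|^2$ and $p=1/(2\nu+1)=1-\theta$. Since
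$\|r_k\|=\|H^{1/2}e_k\|$, the interpolation inequality gives
\begin{equation}\label{interp}
\|r_k\|\le\|He_k\|^{\frac1{1+p}}\|e_k\|_\nu^{\frac p{1+p}},\qquad
\|e_k\|\le\|r_k\|^\theta\|e_k\|_\nu^{1-\theta}.
\end{equation}
By the first inequality, H\"older's inequality and Lemma \ref{lem:smooth}, we have
$\rho_k^{1+p}\le C\,\EE\|He_k\|^2$. So \eqref{resdec} gives
$\rho_{k+1}\le\rho_k-\rho_k^{1+p}/C$. As long as $\rho_{k+1}>0$, the convexity of
$t\mapsto t^{-p}$ yields $\rho_{k+1}^{-p}\ge\rho_k^{-p}+p/C$. Therefore
$\rho_k\le C(k+1)^{-2\nu-1}$, and
\begin{equation}\label{Es}
\EE s(t)=\sum_{k\ge0}\PP(\|r_k\|>t)
\le\int_0^\infty\min\{1,Ct^{-2}u^{-2\nu-1}\}\,du\le Ct^{-2p}.
\end{equation}

Consider \eqref{DP}. The bound on $\EE k_\delta$ follows from \eqref{Es}. By the same
estimate, the first term in \eqref{DPbound} has mean square at most
$C\delta^{2-2p}=C\delta^{2\theta}$. For the second term let $s=s((\tau+1)\delta)$. We have
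$x_k-\bar x=e_k+(n_k-n_\infty)$, and $\|r_k\|\le(\tau+1)\delta$ for $k\ge s$. By
\eqref{interp} and Lemma \ref{lem:smooth},
$$
\EE\sup_{k\ge s}\|e_k\|^2\le C\delta^{2\theta}\,\EE\sup_k\|e_k\|_\nu^{2-2\theta}
\le C\delta^{2\theta}.
$$
By Doob's inequality and \eqref{var},
$$
\EE\sup_{k\ge s}\|n_k-n_\infty\|^2\le16\,\EE\sum_{j\ge s}\|\zeta_j\|^2\le C\delta^2 .
$$
This proves the claim for \eqref{DP}.

For deterministic $k\ge1$, it follows from \eqref{stab}, \eqref{interp}, Lemma
\ref{lem:smooth} and \eqref{var} that
$$
\EE\|x_k^\delta-\bar x\|^2\le C(k\delta^2+\rho_k^\theta+\rho_k)\le C(k\delta^2+k^{-2\nu}),
$$
which covers the second choice of $k_\delta$.
\end{proof}

\subsection{\bf The converse result}

We now show that $\nu_*$ is the exact threshold for every operator and every block
decomposition.

\begin{theorem}\label{thm:converse}
Let $\nu>\nu_*$. Choose $k_\delta$ by \eqref{DP} with any $\tau>1$, or let $k_\delta$ be
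any deterministic function of $\delta$. Then
$$
\limsup_{\delta\to0}\ \delta^{-2\nu/(2\nu+1)}\err_\nu(\delta)=\infty .
$$
\end{theorem}

\begin{proof}
Suppose that $\err_\nu(\delta)\le C_0\delta^\theta$ for all small $\delta$. In this proof
constants may also depend on this hypothesis. Let $\Pi_\lambda$ and $\Pi^\mu$ be the
spectral projections of $H$ for $(0,\lambda]$ and $(\mu,\infty)$, and put
$k(\lambda)=\lfloor1/(h\lambda)\rfloor$. We first find $\sigma>\nu_*$ and
$0<\lambda_0\le1/(2h)$ such that
\begin{equation}\label{key}
\big(\EE\|\Pi_\lambda e_{k(\lambda)}\|^2\big)^{1/2}\le C(\lambda/\mu)^\sigma\|e_0\|
\end{equation}
whenever $\lambda\in\spec(H)$, $0<\lambda\le\mu\le\lambda_0$ and $e_0\in\Ran(\Pi^\mu)$. We
then deduce \eqref{Cnu} for an index larger than $\nu_*$. We will use that $e_k$ is
linear in $e_0$, that $\|e_k\|\le\|x_k-\bar x\|$, and that
$\|e_0\|_a\le\mu^{-a}\|e_0\|$ for $e_0\in\Ran(\Pi^\mu)$ and $a\ge0$.

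\smallskip
{\it Step 1: proof of \eqref{key} for deterministic $k_\delta$.}
If $x^\dag=x_0$, then $\bar x=x_0$ and
$\EE[x_k^\delta-\bar x]=h\sum_{j<k}T^jA^*(y^\delta-y)$. Taking the supremum over the
noise, we obtain
$$
\delta\lambda^{-1/2}\big(1-(1-h\lambda)^{k_\delta}\big)\le C_0\delta^\theta,
\qquad 0<\lambda\in\spec(H).
$$
For small such $\lambda$ choose $\delta=(2C_0\sqrt\lambda)^{2\nu+1}$. Then
$(1-h\lambda)^{k_\delta}\ge1/2$, and so $k_\delta\le k(\lambda)$. Now use the hypothesis
with $\|e_0\|_\nu\le1$ and $y^\delta=y$. By \eqref{restart},
$$
\EE\|e_{k(\lambda)}\|^2\le c_0\EE\|e_{k_\delta}\|^2\le C\delta^{2\theta}\le C\lambda^{2\nu}.
$$
By linearity, \eqref{key} holds with $\sigma=\nu$.

\smallskip
{\it Step 2: proof of \eqref{key} for the discrepancy principle.}
Let $\|e_0\|_\nu\le1$ and $y^\delta=y$, so that $k_\delta=s(\tau\delta)$. Then
$\EE\|e_{s(t)}\|^2\le Ct^{2\theta}$ for small $t$, and hence for all $t>0$ by Lemma
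\ref{lem:descent}. By \eqref{restart},
$$
t^2\,\EE[s(t)-s(2t)]\le\EE\sum_{j\ge s(2t)}\|r_j\|^2\le Ct^{2\theta}.
$$
Since $s(t)=0$ for large $t$, summation over $t,2t,4t,\dots$ gives
$\EE s(t)\le Ct^{2\theta-2}$. Let $k\ge1$ and $u>0$. We distinguish the events
$\{s(t)>k\}$ and $\{s(t)\le k\}$ and use \eqref{restart} once more, to get
$$
\PP(\|e_k\|>uk^{-\nu})\le Ct^{2\theta-2}k^{-1}+Ct^{2\theta}k^{2\nu}u^{-2}.
$$
For $t=uk^{-\nu-1/2}$ both terms equal $Cu^{-2p}$, where $p=1/(2\nu+1)$. By
integration and linearity,
\begin{equation}\label{smallmoment}
(\EE\|e_k\|^p)^{1/p}\le Ck^{-\nu}\|e_0\|_\nu,\qquad e_0\in\X_\nu .
\end{equation}

Let $\alpha=1/(8\nu+3)$, so that $\frac12=\frac\alpha p+\frac{1-\alpha}4$. We choose
$\nu_0$ such that
$$
\sigma:=\alpha\nu+(1-\alpha)\nu_0>\nu_*,
$$
taking $\nu_0=0$ if $\nu_*=0$, and $\nu_0\in(0,\nu_*)$ close to $\nu_*$ otherwise. Let
$e_0\in\Ran(\Pi^\mu)$ and $f=\|\Pi_\lambda e_{k(\lambda)}\|$. We have
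$k(\lambda)\ge1/(2h\lambda)$ and $f\le\lambda^{\nu_0}\|e_{k(\lambda)}\|_{\nu_0}$. Thus
\eqref{smallmoment} and Lemma \ref{lem:smooth} give
$$
(\EE f^p)^{1/p}\le C(\lambda/\mu)^\nu\|e_0\|,\qquad
(\EE f^4)^{1/4}\le C(\lambda/\mu)^{\nu_0}\|e_0\| .
$$
H\"older's inequality
$(\EE f^2)^{1/2}\le(\EE f^p)^{\alpha/p}(\EE f^4)^{(1-\alpha)/4}$ now proves \eqref{key}.

\smallskip
{\it Step 3: an estimate for the projections $P_i$.}
Take $\lambda,\mu,e_0$ as in \eqref{key}. Put $k=k(\lambda)$, $N=k(\mu)\le k$ and
$B_i=\Pi_\lambda(P_i-b^{-1}I)$. Since $h\lambda\le1/2$, we have $(1-h\lambda)^k\ge1/4$. We
use, in this order, orthogonality in \eqref{split}, Jensen's inequality with
$\EE e_j=T^je_0$, and the Cauchy--Schwarz inequality with
$h\sum_{j<N}HT^j=I-T^N$. For each $i$ this gives
\begin{align*}
\EE\|\Pi_\lambda e_k\|^2&\ge\frac1{16}\sum_{j<N}\EE\|\Pi_\lambda\zeta_j\|^2
\ge\frac{\gamma^2}{16b}\sum_{j<N}\|B_iHT^je_0\|^2\\
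&\ge\frac{b}{16N}\|B_i(I-T^N)e_0\|^2 .
\end{align*}
On $\Ran(\Pi^\mu)$ we have $B_i=\Pi_\lambda P_i$, because $\lambda\le\mu$. Since
$Nh\mu\ge1/2$, the norm of $T^N$ on this subspace is at most
$\max\{e^{-1/2},h\|H\|-1\}<1$. So $I-T^N$ is invertible there, uniformly in $\mu$, and
\eqref{key} implies
\begin{equation}\label{offdiag}
\|\Pi_\lambda P_i\Pi^\mu\|\le C\mu^{-1/2}(\lambda/\mu)^\sigma .
\end{equation}
With a larger constant this holds for all $\lambda>0$ and $0<\mu\le\|H\|$. Indeed,
either $\Pi_\lambda=0$ or $\lambda$ can be replaced by the largest point of
$\spec(H)\cap(0,\lambda]$. The case $\lambda>\mu$ is trivial, and the case
$\mu>\lambda_0$ follows from the case $\mu=\lambda_0$.

\smallskip
{\it Step 4: conclusion.}
Fix $\sigma'\in(\nu_*,\sigma)$. Choose $\vartheta\in(\sigma'/\sigma,1)$ so close to
$\sigma'/\sigma$ that $\vartheta(\sigma+\frac12)<\sigma'+\frac12$. For $n\ge0$ let $J_n$ be
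the spectral projection of $H$ for $(2^{-n-1}\|H\|,2^{-n}\|H\|]$, so that
$\sum_nJ_n=Q$. The weighted geometric mean of \eqref{offdiag} and the trivial bound
$1$ gives
$$
\|J_nP_iJ_m\|\le C\,2^{\vartheta(m(\sigma+1/2)-n\sigma)} .
$$
Hence, for $x\in\X_{\sigma'+1/2}$,
$$
\sum_n2^{n\sigma'}\|J_nP_ix\|\le C\|x\|_{\sigma'+1/2}\sum_{n,m}
2^{n(\sigma'-\vartheta\sigma)}\,2^{m(\vartheta(\sigma+1/2)-\sigma'-1/2)}<\infty .
$$
Thus $QP_ix\in\X_{\sigma'}$. So \eqref{Cnu} holds for $\sigma'>\nu_*$, contrary to the
definition of $\nu_*$.
\end{proof}

\section{\bf Extension to convex penalties in Banach spaces}\label{sec3}

In this section the $X_i$ are arbitrary real Banach spaces, $\X$ carries the norm
$(\sum_i\|x_i\|^2)^{1/2}$, and $\Y$ is a Hilbert space. The projections $P_i$ also act
on $\X^*=X_1^*\times\cdots\times X_b^*$. We keep the notation $L$, $h$ and $\EE_k$.

\begin{assumption}\label{ass}
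The function $\R(x)=\sum_i\R_i(x_i)$ from $\X$ to $(-\infty,\infty]$ is proper and lower
semicontinuous. There is $\kappa>0$ such that
$$
\R(tx+(1-t)z)+\kappa t(1-t)\|x-z\|^2\le t\R(x)+(1-t)\R(z)
$$
for all $x,z\in\X$ and $0<t<1$. The set $S:=\{z:Az=y,\ \R(z)<\infty\}$ is nonempty,
and $0<\gamma<4\kappa/L$.
\end{assumption}

We use the following standard facts; see \cite[Section 3.5]{Z2002} or
\cite[Section 2.1]{JLZ2023}. The conjugate $\R^*$ is finite and Fr\'echet
differentiable on $\X^*$. Its gradient takes values in $\X$ and is Lipschitz with
constant $1/(2\kappa)$, and $\nabla\R^*(\xi)$ is the unique minimizer of
$\R-\la\xi,\cdot\ra$. The Bregman distance
$D(\xi,z):=\R(z)+\R^*(\xi)-\la\xi,z\ra$ and the conjugate satisfy
\begin{gather}
D(\xi,z)\ge\kappa\|z-\nabla\R^*(\xi)\|^2,\label{B1}\\
\la\xi-\eta,\nabla\R^*(\xi)-\nabla\R^*(\eta)\ra
\ge2\kappa\|\nabla\R^*(\xi)-\nabla\R^*(\eta)\|^2,\label{B2}\\
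\R^*(\xi+\eta)\le\R^*(\xi)+\la\eta,\nabla\R^*(\xi)\ra+\frac{\|\eta\|^2}{4\kappa}.\label{B3}
\end{gather}

\begin{algorithm}[RBCD with a convex penalty]\label{alg2}
Fix $\xi_0^\delta=\xi_0\in\X^*$. With $i_k$ as in Algorithm \ref{alg1}, set
$$
x_k^\delta=\nabla\R^*(\xi_k^\delta),\qquad r_k^\delta=Ax_k^\delta-y^\delta,\qquad
\xi_{k+1}^\delta=\xi_k^\delta-\gamma P_{i_k}A^*r_k^\delta .
$$
\end{algorithm}

For Hilbert spaces and $\xi_0=0$ this is Algorithm 3 of \cite{JL2024}. For Hilbert
spaces and $\R=\frac12\|\cdot\|^2$ it is Algorithm \ref{alg1}, and the step size condition
becomes \eqref{step}. Since $\R$ is separable, step $k$ changes only block $i_k$ of
$x_k^\delta$. We define
$$
V_k^\delta(z):=D(\xi_k^\delta,z)+\beta_\R\|r_k^\delta\|^2,\qquad
\beta_\R:=\frac{2\kappa\gamma}{4\kappa-\gamma L}.
$$

\begin{lemma}\label{lem:convex}
Under Assumption \ref{ass}, $\|r_k^\delta\|$ is nonincreasing along every sample path.
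For every $\F_k$-measurable $z$ with values in $S$,
\begin{equation}\label{Vdec}
\EE_kV_{k+1}^\delta(z)\le V_k^\delta(z)-h\|r_k^\delta\|\big(\|r_k^\delta\|-\delta\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $d=x_{k+1}^\delta-x_k^\delta$ and $\eta=\xi_{k+1}^\delta-\xi_k^\delta$. Since
$d=P_{i_k}d$, we have $\la r_k^\delta,Ad\ra=-\la\eta,d\ra/\gamma$. By \eqref{B2},
$\|Ad\|^2\le L\|d\|^2\le L\la\eta,d\ra/(2\kappa)$. Expanding $\|r_k^\delta+Ad\|^2$ therefore
gives
$$
0\le\la\eta,d\ra\le\beta_\R\big(\|r_k^\delta\|^2-\|r_{k+1}^\delta\|^2\big).
$$
By the convexity of $\R^*$,
$$
D(\xi_{k+1}^\delta,z)-D(\xi_k^\delta,z)\le\la\eta,x_{k+1}^\delta-z\ra
=\la\eta,x_k^\delta-z\ra+\la\eta,d\ra .
$$
Thus $V_{k+1}^\delta(z)-V_k^\delta(z)\le\la\eta,x_k^\delta-z\ra$. The conditional
expectation of the right-hand side is $-h\la r_k^\delta,r_k^\delta+y^\delta-y\ra$, and
\eqref{Vdec} follows.
\end{proof}

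In a general space $\X^*$, a martingale whose increments have summable variances need
not converge. We therefore estimate the martingale part only through its pairing with
the iterates, using the smoothness of $\R^*$. A related device is used for stochastic
mirror descent in \cite{NJLS2009}. The end of the proof compares the iterates with
$\F_m$-measurable solutions, as is also done in \cite{PP2026}.

\begin{theorem}\label{thm:convex}
Let Assumption \ref{ass} hold and consider Algorithm \ref{alg2} with exact data. There
is a random vector $\bar x$ with values in $S$ such that $\|x_k-\bar x\|\to0$ almost
surely and in mean square, and $\EE D(\xi_k,\bar x)\to0$.
\end{theorem}

\begin{proof}
Fix $z\in S$ and put $\Delta_k=D(\xi_k,z)$. By \eqref{Vdec} with $\delta=0$, the sequence
$\EE V_k(z)$ converges and $\sum_j\EE\|r_j\|^2<\infty$. Hence $\EE\Delta_k$ converges.
For $l>k$ write
$$
\xi_l-\xi_k=-h\sum_{j=k}^{l-1}A^*r_j+M,\qquad M=\sum_{j=k}^{l-1}\zeta_j,\qquad
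\zeta_j=\gamma(b^{-1}I-P_{i_j})A^*r_j .
$$
Here $\EE_j\zeta_j=0$ and $\|\zeta_j\|\le\gamma\|A\|\|r_j\|$. Since $D(\xi_l,x_l)=0$ and
$\|r_l\|\le\|r_j\|$ for $j\le l$,
\begin{align}
D(\xi_k,x_l)&=\Delta_k-\Delta_l+\la\xi_l-\xi_k,x_l-z\ra\notag\\
&\le\Delta_k-\Delta_l+h\sum_{j=k}^{l-1}\|r_j\|^2+\la M,x_l\ra-\la M,z\ra .\label{three}
\end{align}
The last term has mean zero. For the preceding one, the Fenchel--Young inequality
$\la\xi_k+2M,x_l\ra\le\R(x_l)+\R^*(\xi_k+2M)$ gives
$$
2\la M,x_l\ra\le D(\xi_k,x_l)+\R^*(\xi_k+2M)-\R^*(\xi_k).
$$
Add the terms $2\zeta_j$ to $\xi_k$ one at a time and apply \eqref{B3}. The point to
which $2\zeta_j$ is added is $\F_j$-measurable, so the linear terms have mean zero.
Consequently
$$
\EE\big[\R^*(\xi_k+2M)-\R^*(\xi_k)\big]\le\frac1\kappa\sum_{j=k}^{l-1}\EE\|\zeta_j\|^2 .
$$
We take expectations in \eqref{three} and absorb the finite quantity
$\frac12\EE D(\xi_k,x_l)$ into the left-hand side. This yields
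\begin{equation}\label{cauchy}
\EE D(\xi_k,x_l)\le2(\EE\Delta_k-\EE\Delta_l)
+\Big(2h+\frac{\gamma^2\|A\|^2}\kappa\Big)\sum_{j\ge k}\EE\|r_j\|^2 .
\end{equation}
The right-hand side tends to zero as $k\to\infty$, uniformly in $l>k$. By \eqref{B1},
$(x_k)$ is a Cauchy sequence in the Bochner space $L^2(\PP;\X)$. Its limit $\bar x$
satisfies $A\bar x=y$ almost surely. Let $l\to\infty$ in \eqref{cauchy} along an almost
surely convergent subsequence. Lower semicontinuity and Fatou's lemma show that
$\EE D(\xi_k,\bar x)$ is finite and tends to zero. In particular $\bar x\in S$ almost
surely.

Now put $z_m=\EE_m\bar x$. Jensen's inequality on the atoms of $\F_m$ gives
$D(\xi_m,z_m)\le\EE_mD(\xi_m,\bar x)$. Therefore $z_m\in S$ and
\begin{equation}\label{eps}
\varepsilon_m:=\EE V_m(z_m)\to0\qquad\text{as }m\to\infty .
\end{equation}
By \eqref{Vdec}, $(V_k(z_m))_{k\ge m}$ is a nonnegative supermartingale. So \eqref{B1}
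and the maximal inequality give
$$
\PP\Big(\sup_{k,l\ge m}\|x_k-x_l\|>2t\Big)
\le\PP\Big(\sup_{k\ge m}\|x_k-z_m\|>t\Big)\le\frac{\varepsilon_m}{\kappa t^2}
$$
for every $t>0$. Hence $(x_k)$ is almost surely a Cauchy sequence, with limit $\bar x$.
\end{proof}

\begin{theorem}\label{thm:convexreg}
Let Assumption \ref{ass} hold, and let $\|y^\delta-y\|\le\delta$. Stop Algorithm
\ref{alg2} by \eqref{apriori}, or by \eqref{DP} with any $\tau>1$. Then
$\EE k_\delta<\infty$, and
$$
\EE\|x_{k_\delta}^\delta-\bar x\|^2\to0,\qquad\delta^2\,\EE k_\delta\to0
\qquad\text{as }\delta\to0 .
$$
\end{theorem}

\begin{proof}
Fix $m$, and let $z_m$ and $\varepsilon_m$ be as in \eqref{eps}. Since
$\kappa\EE\|x_k-z_m\|^2\le\varepsilon_m$ for $k\ge m$, we have
$\kappa\EE\|\bar x-z_m\|^2\le\varepsilon_m$. By \eqref{B1} and \eqref{eps}, the mean square
convergence will follow once we show that
\begin{equation}\label{goal}
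\limsup_{\delta\to0}\EE V_{k_\delta}^\delta(z_m)\le\varepsilon_m .
\end{equation}
There are finitely many choices of $(i_0,\dots,i_{m-1})$. For each of them, the
continuity of $\nabla\R^*$ gives $\xi_j^\delta\to\xi_j$ and $r_j^\delta\to r_j$ for
$j\le m$ as $\delta\to0$.

Under \eqref{apriori} we have $k_\delta\ge m$ for small $\delta$. Since
$-t(t-\delta)\le\delta^2/4$, inequality \eqref{Vdec} gives
$\EE V_{k_\delta}^\delta(z_m)\le\EE V_m^\delta(z_m)+hk_\delta\delta^2/4$. This proves
\eqref{goal}.

Under \eqref{DP} we have $\|r_j^\delta\|>\tau\delta$ for $j<k_\delta$. So, for $k\ge m$,
\eqref{Vdec} gives
$$
\EE V_{k\wedge k_\delta}^\delta(z_m)
+h\tau(\tau-1)\delta^2\,\EE[k\wedge k_\delta-m\wedge k_\delta]
\le\EE V_{m\wedge k_\delta}^\delta(z_m).
$$
Letting $k\to\infty$, we find that $\EE k_\delta<\infty$ and, by Fatou's lemma,
\begin{equation}\label{stopped}
\EE V_{k_\delta}^\delta(z_m)+h\tau(\tau-1)\delta^2\,\EE(k_\delta-m)^+
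\le\EE V_{m\wedge k_\delta}^\delta(z_m).
\end{equation}
For small $\delta$, the equality $k_\delta=j<m$ can hold only on paths with $r_j=0$. On
these paths $\xi_j=\xi_m$ and $r_j=r_m$. Thus $\xi_{m\wedge k_\delta}^\delta\to\xi_m$ and
$r_{m\wedge k_\delta}^\delta\to r_m$ on each of the finitely many atoms of $\F_m$, and the
right-hand side of \eqref{stopped} tends to $\varepsilon_m$. This proves \eqref{goal}.
Since $m$ is arbitrary, \eqref{stopped} also gives $\delta^2\EE k_\delta\to0$.
\end{proof}

\section{\bf Examples}\label{sec4}

We return to Algorithm \ref{alg1}. The following examples show that $\nu_*$ takes every
value in $[0,\infty]$.

\subsection{Tensor products}
Let $K:X\to Y$ be a bounded operator between Hilbert spaces, let $V=(v_{li})$ be any
$d\times b$ matrix, and let $(Ax)_l=\sum_iv_{li}Kx_i$. Then $H=V^TV\otimes K^*K$. If
$\nu>0$ and $x\in\X_{\nu+1/2}$, all components of $x$, and hence of $P_ix$, lie in
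$\Ran((K^*K)^\nu)$. This property is preserved by the orthogonal change of components
that diagonalizes $V^TV$. In the new components
$H=\operatorname{diag}(\omega_1K^*K,\dots,\omega_bK^*K)$. The components with $\omega_j>0$
form an element of $\X_\nu$, and the others form an element of $\ker A$. Thus
$\nu_*=\infty$. In the setting of \cite{RNH2019} and \cite[Section 2.4]{JL2024}, RBCD
with the discrepancy principle is therefore order optimal for all $\nu>0$.

\subsection{Smoothing operators and domain decomposition}
Let $\X=L^2(\mathbb T)$, where $\mathbb T$ is the circle, and let the blocks come from a
partition into $b\ge2$ arcs. For $A=(I-\partial_t^2)^{-a/2}$ with $a>0$, the space $\X_\nu$ is
the Sobolev space of order $2a\nu$. Multiplication by the indicator function of an arc
is bounded on Sobolev spaces of order in $[0,1/2)$
\cite[Chapter 1, Section 11]{LM1972}. So \eqref{Cnu} holds if $2a\nu<1/2$. If
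$2a\nu>1/2$, the elements of $\X_\nu$ are continuous, while $P_i$ maps the constant
function $1$ to a function with jumps. Hence $\nu_*=1/(4a)$.

For the heat operator $A=\exp(\partial_t^2)$, every $\X_\nu$ with $\nu>0$ consists of
continuous functions, and the same argument gives $\nu_*=0$. The method still
converges strongly to the unique solution, but it is not order optimal for any
$\nu>0$. These examples give a precise form to the difficulty with smooth solutions and
artificial blocks that is reported in \cite[Section 5]{JL2024}.

\section{\bf Conclusions}

RBCD is a strongly convergent regularization method for every solvable equation
\eqref{eq}, under an {\it a priori} rule or the discrepancy principle, with step sizes
limited only by the norms of the individual blocks. This remains true with separable
strongly convex penalties in Banach spaces. In Hilbert spaces its qualification is
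the index $\nu_*$ defined by \eqref{Cnu}, whatever the admissible values of $\gamma$ and
$\tau$. We have not decided order optimality at the endpoint $\nu=\nu_*$. Nor do we know
whether the almost sure, noise-uniform convergence of Theorem \ref{thm:reg} extends to
nonquadratic penalties.

\begin{thebibliography}{99}

\bibitem{CP2015} P. L. Combettes and J.-C. Pesquet, {\it Stochastic quasi-Fej\'er
block-coordinate fixed point iterations with random sweeping}, SIAM J. Optim., 25
(2015), pp. 1221--1248.

\bibitem{EHN1996} H. W. Engl, M. Hanke and A. Neubauer, {\it Regularization of Inverse
Problems}, Kluwer, Dordrecht, 1996.

\bibitem{HNS1995} M. Hanke, A. Neubauer and O. Scherzer, {\it A convergence analysis of
the Landweber iteration for nonlinear ill-posed problems}, Numer. Math., 72 (1995),
pp. 21--37.

\bibitem{JinLu2019} B. Jin and X. Lu, {\it On the regularizing property of stochastic
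gradient descent}, Inverse Problems, 35 (2019), 015004.

\bibitem{JZZ2021} B. Jin, Z. Zhou and J. Zou, {\it On the saturation phenomenon of
stochastic gradient descent for linear inverse problems}, SIAM/ASA J. Uncertain.
Quantif., 9 (2021), pp. 1553--1588.

\bibitem{JL2024} Q. Jin and D. Liu, {\it Randomized block coordinate descent method for
linear ill-posed problems}, arXiv:2405.13340, 2024.

\bibitem{JLZ2023} Q. Jin, X. Lu and L. Zhang, {\it Stochastic mirror descent method for
linear ill-posed problems in Banach spaces}, Inverse Problems, 39 (2023), 065010.

\bibitem{JW2013} Q. Jin and W. Wang, {\it Landweber iteration of Kaczmarz type with
general non-smooth convex penalty functionals}, Inverse Problems, 29 (2013), 085011.

\bibitem{LM1972} J.-L. Lions and E. Magenes, {\it Non-Homogeneous Boundary Value
Problems and Applications, Vol. I}, Springer, Berlin, 1972.

\bibitem{LX2015} Z. Lu and L. Xiao, {\it On the complexity analysis of randomized
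block-coordinate descent methods}, Math. Program., 152 (2015), pp. 615--642.

\bibitem{M2026} J. I. Madariaga, {\it An abstract stochastic Haugazeau method for best
approximation}, arXiv:2603.00891, 2026.

\bibitem{NJLS2009} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, {\it Robust
stochastic approximation approach to stochastic programming}, SIAM J. Optim., 19
(2009), pp. 1574--1609.

\bibitem{N2012} Y. Nesterov, {\it Efficiency of coordinate descent methods on huge-scale
optimization problems}, SIAM J. Optim., 22 (2012), pp. 341--362.

\bibitem{PP2026} N. Pischke and T. Powell, {\it Convergence guarantees for stochastic
algorithms solving non-unique problems in metric spaces}, arXiv:2605.06129, 2026.

\bibitem{RNH2019} S. Rabanser, L. Neumann and M. Haltmeier, {\it Analysis of the block
coordinate descent method for linear ill-posed problems}, SIAM J. Imaging Sci., 12
(2019), pp. 1808--1832.

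\bibitem{Z2002} C. Z\u{a}linescu, {\it Convex Analysis in General Vector Spaces}, World
Scientific, River Edge, NJ, 2002.

\end{thebibliography}
\end{document}
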